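# A SHORT PROOF OF NON-SPARSE RECOVERY FOR RELAXED ALASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** H. Xu and S. Li (2020) proved that the relaxed analysis LASSO (RALASSO) with a tight frame $D$ recovers signals stably when the $D$-RIP constant satisfies $\delta_{2k}<0.3162$. Their proof rests on the sparse representation of a polytope, a weighted quadratic identity and the optimization of a parameter. We give a short, self-contained proof that needs none of these. One principal submatrix of $D^*(I-A^*A)D$ and the Cauchy–Schwarz inequality lead directly to the condition $\delta_{2k}\sqrt{1^2+3^2}<1$. The resulting constants are explicit, and they no longer involve $\|D^*D\|_{1,1}$. The error bound under the robust $\ell_2$ $D$-null space property and the Gaussian versions of both results come out of the same argument.

## 1. Introduction

Compressed sensing seeks to reconstruct a signal $x\in\mathbb R^n$ from observations
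$$b=Ax+w,$$
where $A\in\mathbb R^{m\times n}$ is known, $w$ is noise, and typically $m<n$. In the analysis approach, the prior information is that $D^*x$ is close to a sparse vector for a given frame $D$.

**Definition 1.1** (tight frame). A matrix $D\in\mathbb R^{n\times p}$ is a tight frame if $DD^*=I$. In this case $\|D^*y\|_2=\|y\|_2$ for $y\in\mathbb R^n$, and hence $\|Dv\|_2\le\|v\|_2$ for $v\in\mathbb R^p$.

**Definition 1.2** ($D$-RIP [5]). The $D$-RIP constant $\delta_k$ of $A$ is the least $\delta\ge0$ such that
$$\big|\,\|ADv\|_2^2-\|Dv\|_2^2\,\big|\le\delta\|Dv\|_2^2$$
whenever $v\in\mathbb R^p$ has at most $k$ nonzero entries.

The analysis LASSO (ALASSO) minimizes $\frac12\|Ay-b\|_2^2+\lambda\|D^*y\|_1$ over $y$. Lin and Li [8] analyzed it under the $D$-RIP, and Shen, Han and Braverman [10] obtained bounds whose constants do not involve the frame. To make proximal algorithms applicable, Tan, Eldar, Beck and Nehorai [11] introduced RALASSO:
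$$\min_{y\in\mathbb R^n,\ z\in\mathbb R^p}\ \frac12\|Ay-b\|_2^2+\lambda\|z\|_1+\frac\rho2\|z-D^*y\|_2^2. \tag{1}$$
They proved stable recovery when $\|D^*A^*w\|_\infty\le\lambda/2$ and $\delta_{2k}<0.1907$. Xu and Li [13] weakened the latter condition to $\delta_{2k}<0.3162$, and also gave a bound under a null space property.

The $D$-RIP proof in [13] follows the method of Cai and Zhang [4]. The tail of the error is split at a threshold, and its small part is written as a convex combination of sparse vectors by the polytope lemma of [4] (see also [12]). These vectors are inserted into a weighted quadratic identity. One then computes the cross terms created by the frame, invokes an optimality estimate from [11], and optimizes a free parameter.

The polytope lemma also underlies the closest related work. Baker [2] uses it in a shorter calculation for constrained $\ell_1$-analysis, which reaches $2/3$ rather than the sharp constant $1/\sqrt2$ of [4, 14]. R. Y. Zhang [15] uses it to obtain sharp thresholds for the ordinary LASSO when $\lambda$ is a sufficiently large multiple of the noise level.

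In this paper we prove the theorem of Xu and Li without decomposing the tail into sparse vectors, either by convex combinations or by blocks. We apply $D^*(I-A^*A)D$ to the $k$ largest frame coefficients of the error, and select $k$ further coordinates on which *the resulting vector* is largest. The $D$-RIP is needed only on this one set of at most $2k$ coordinates.

The ingredients have precedents. The operator form of the RIP is standard in the analysis of thresholding algorithms [7, Chapter 6]. Testing the measured error against its leading part is classical, and is done for frames in [2]. Selecting the largest entries of a dual vector occurs in an argument of Rudelson presented in [9], and in the duality for the $k$-support norm [1]. Our elementary inequality (11) can be viewed as the dual form of the polytope lemma. Our contribution is to combine these ideas in the proof of Lemma 4.2, which replaces all the steps listed above with no loss in the threshold. No result from the cited papers is used in our proofs.

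## 2. Notations and organization

Throughout, $D\in\mathbb R^{n\times p}$ is a tight frame with columns $D_i$, $1\le k\le p$, $\lambda,\rho>0$, and $b=Ax+w$ for an arbitrary $x\in\mathbb R^n$. The pair $(\hat x,\hat z)$ is any minimizer of (1). For an index set $T$ with complement $T^c$, the vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. The vector $(v)_k$ keeps $k$ entries of $v$ of largest magnitude; ties are always broken arbitrarily. The transpose is denoted by $*$, and $\|\cdot\|_{1,1}$ is the operator norm from $\ell_1$ to $\ell_1$.

Section 3 states the results, with the theorems numbered as in [13]. Section 4 states three lemmas, derives the theorems from them, and then proves the lemmas.

## 3. Main results

We begin with the null space condition.

**Definition 3.1** ($\ell_2$-DNSP [6, 13]). The matrix $A$ has the robust $\ell_2$ $D$-null space property of order $k$ with constants $\beta,\gamma>0$ if
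$$\|(D^*y)_k\|_2\le\beta\|Ay\|_2+\gamma\frac{\|D^*y\|_1}{\sqrt k}\qquad\text{for all }y\in\mathbb R^n.$$

**Theorem 3.2.** *Suppose that $A$ has the $\ell_2$-DNSP of order $k$ with constants $(\beta,\gamma)$, where $\gamma<1/4$, and that $\|D^*A^*w\|_\infty\le\lambda/2$. Then*
$$\|\hat x-x\|_2\le c_1\lambda\sqrt k+c_2\frac{\|D^*x-(D^*x)_k\|_1}{\sqrt k}+c_3\frac{\lambda p}{\rho\sqrt k}, \tag{2}$$
*where*
$$c_1=\frac{6\beta^2}{(1-4\gamma)^2},\qquad c_2=\frac{16}{3(1-4\gamma)},\qquad c_3=\frac{4}{3(1-4\gamma)}.$$

**Theorem 3.3.** *Let $A$ be as in Theorem 3.2, let $p\ge2$ and $w\sim\mathcal N(0,\sigma^2I)$, and put $\alpha=\max_i\|AD_i\|_2$. For each fixed $\lambda\ge4\sigma\alpha\sqrt{\log p}$, the bound (2) holds with probability at least $1-1/(p\sqrt{2\pi\log p})$.*

The text of [13] available to us gives the range $\gamma<1/2$, but its proof and its constants require $1-4\gamma>0$. This restriction is necessary, so Theorem 3.2 covers the whole range in which the statement is true.

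**Proposition 1.** *If $\gamma\ge1/4$ and $\beta=\sqrt2$, then no constants $c_1,c_2,c_3$ depending only on $(\beta,\gamma)$ make (2) valid under the remaining hypotheses of Theorem 3.2.*

We now come to the main theorem.

**Theorem 3.4.** *Suppose that $\delta_{2k}<1/\sqrt{10}=0.31622\ldots$ and $\|D^*A^*w\|_\infty\le\lambda/2$. Then*
$$\|\hat x-x\|_2\le c_4\lambda\sqrt k+c_5\frac{\|D^*x-(D^*x)_k\|_1}{\sqrt k}+c_6\frac{\lambda p}{\rho\sqrt k}, \tag{3}$$
*where*
$$c_4=\frac{6(1+\delta_{2k})}{(1-\sqrt{10}\,\delta_{2k})^2},\qquad c_5=\frac{16}{3(1-\sqrt{10}\,\delta_{2k})},\qquad c_6=\frac{4}{3(1-\sqrt{10}\,\delta_{2k})}.$$

This contains [13, Theorem 3.4], where $c_4$ depends on $\|D^*D\|_{1,1}$ as well as on $\delta_{2k}$.

**Theorem 3.5.** *Let $\delta_{2k}<1/\sqrt{10}$, $p\ge2$ and $w\sim\mathcal N(0,\sigma^2I)$. For each fixed $\lambda\ge4\sigma\sqrt{2\log p}$, the bound (3) holds with probability at least $1-1/(p\sqrt{2\pi\log p})$.*

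**Remark 1.** For a fixed frame, the constant computed in [13] grows only like $(1-\sqrt{10}\,\delta_{2k})^{-1}$ near the threshold. Our argument gives this as well: (3) also holds with $c_4=(1+2\|D^*D\|_{1,1})/(1-\sqrt{10}\,\delta_{2k})$. See Section 4.4.

## 4. Proofs

Put $h=\hat x-x$ and $u=D^*h$, so that $Du=h$ and $\|u\|_2=\|h\|_2$. Let $T$ index $k$ entries of $u$ of largest magnitude, and set
$$a=\|u_T\|_2,\qquad \eta=\frac{4\|D^*x-(D^*x)_k\|_1}{\sqrt k}+\frac{\lambda p}{\rho\sqrt k},\qquad s=a+\frac\eta3.$$
By the Cauchy–Schwarz inequality and the choice of $T$,
$$\|u_T\|_1\le\sqrt k\,a,\qquad \|u_{T^c}\|_\infty\le a/\sqrt k. \tag{4}$$

### 4.1. Supporting lemmas

The first lemma is the usual basic inequality for the LASSO [3], adapted to (1) as in [11, 13]. The second is the key step, and the third converts the first two into an error bound.

**Lemma 4.1.** *If $\|D^*A^*w\|_\infty\le\lambda/2$, then*
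$$\lambda^{-1}\|Ah\|_2^2+\|u_{T^c}\|_1\le3\sqrt k\,s. \tag{5}$$

**Lemma 4.2.** *Let $\delta=\delta_{2k}$. If $r\ge a$ and $\|u_{T^c}\|_1\le\sqrt k\,r$, then*
$$a\le\sqrt{1+\delta}\,\|Ah\|_2+\delta\sqrt{a^2+r^2}. \tag{6}$$

**Lemma 4.3.** *If (5) holds and $a\le\beta\|Ah\|_2+\theta s$ for some $\beta>0$ and $0\le\theta<1$, then*
$$\|h\|_2\le 2s\le\frac{6\beta^2}{(1-\theta)^2}\lambda\sqrt k+\frac{4\eta}{3(1-\theta)}. \tag{7}$$

### 4.2. Proof of main theorems

#### 4.2.1. A proof of Theorem 3.2

By (4) and (5), $\|u\|_1\le4\sqrt k\,s$. The $\ell_2$-DNSP therefore gives $a\le\beta\|Ah\|_2+4\gamma s$. Lemma 4.3 with $\theta=4\gamma$ yields (2). $\square$

#### 4.2.2. A proof of Theorem 3.4

By (5), Lemma 4.2 applies with $r=3s$. Since $a\le s$, it gives
$$a\le\sqrt{1+\delta_{2k}}\,\|Ah\|_2+\sqrt{10}\,\delta_{2k}\,s.$$
Lemma 4.3 with $\beta=\sqrt{1+\delta_{2k}}$ and $\theta=\sqrt{10}\,\delta_{2k}$ yields (3). $\square$

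#### 4.2.3. Proofs of Theorems 3.3 and 3.5

We use the standard union bound, as in [13]. Each entry $\langle AD_i,w\rangle$ of $D^*A^*w$ is a centered Gaussian variable with standard deviation at most $\sigma\alpha$. A standard Gaussian variable $Z$ satisfies $\mathbb P(|Z|>t)\le2e^{-t^2/2}/(t\sqrt{2\pi})$. Thus, for $\lambda\ge4\sigma\alpha\sqrt{\log p}$,
$$\mathbb P\big(\|D^*A^*w\|_\infty>\lambda/2\big)\le p\,\mathbb P\big(|Z|>2\sqrt{\log p}\big)\le\frac1{p\sqrt{2\pi\log p}}.$$
Theorem 3.3 now follows from Theorem 3.2. Under the hypothesis of Theorem 3.5 we have $\alpha\le\sqrt{1+\delta_{2k}}\le\sqrt2$, so that theorem follows from Theorem 3.4. $\square$

### 4.3. Proof of lemmas

#### 4.3.1. A proof of Lemma 4.1

Write $f=D^*x$, so that $D^*\hat x=f+u$. All real numbers $t,z$ satisfy
$$\lambda|t|\le\lambda|z|+\lambda|z-t|\le\lambda|z|+\frac\rho2(z-t)^2+\frac{\lambda^2}{2\rho}.$$
Sum this over the pairs $(t,z)=(f_i+u_i,\hat z_i)$, and compare the objective in (1) at $(\hat x,\hat z)$ and at $(x,f)$. The result is
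$$\frac12\|Ah-w\|_2^2+\lambda\|f+u\|_1\le\frac12\|w\|_2^2+\lambda\|f\|_1+\frac{\lambda^2p}{2\rho}.$$
Since $\langle Ah,w\rangle=\langle u,D^*A^*w\rangle\le\frac\lambda2\|u\|_1$, it follows that
$$\lambda^{-1}\|Ah\|_2^2\le\|u\|_1+2\big(\|f\|_1-\|f+u\|_1\big)+\frac{\lambda p}{\rho}. \tag{8}$$

Let $\Omega$ index $k$ entries of $f$ of largest magnitude. Bound $|f_i|-|f_i+u_i|$ by $|u_i|$ on $\Omega$, and by $2|f_i|-|u_i|$ off $\Omega$. As $\|u_\Omega\|_1\le\|u_T\|_1$, we obtain
$$\|f\|_1-\|f+u\|_1\le2\|u_T\|_1-\|u\|_1+2\|f_{\Omega^c}\|_1. \tag{9}$$
Combining (8), (9) and (4),
$$\lambda^{-1}\|Ah\|_2^2+\|u_{T^c}\|_1\le3\|u_T\|_1+\sqrt k\,\eta\le3\sqrt k\,s.\qquad\square$$

#### 4.3.2. A proof of Lemma 4.2

The matrix $M=D^*(I-A^*A)D$ is symmetric, and $|\langle Mv,v\rangle|\le\delta\|Dv\|_2^2\le\delta\|v\|_2^2$ whenever $v$ has at most $2k$ nonzero entries. Hence every principal submatrix of $M$ of size at most $2k$ has spectral norm at most $\delta$.

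Put $g=Mu_T$. Let $S\subset T^c$ index $k$ entries of $g$ of largest magnitude outside $T$, or let $S=T^c$ if $|T^c|<k$. The principal submatrix on $T\cup S$ maps $u_T$ to $g_{T\cup S}$, so
$$\|g_{T\cup S}\|_2\le\delta a. \tag{10}$$

Let $\tau$ be the largest value of $|g_i|$ outside $T\cup S$, with $\tau=0$ if there is no such index. Then $|g_i|\ge\tau$ on $S$, and $|S|\tau=k\tau$. Moreover, $|u_i|\le r/\sqrt k$ on $T^c$ by (4). Therefore
$$\begin{aligned}
\langle g,u_{T^c}\rangle&\le\sum_{i\in S}(|g_i|-\tau)|u_i|+\tau\|u_{T^c}\|_1\\
&\le\frac r{\sqrt k}\big(\|g_S\|_1-k\tau\big)+\tau\sqrt k\,r=\frac r{\sqrt k}\|g_S\|_1\le r\|g_S\|_2.
\end{aligned} \tag{11}$$
By the Cauchy–Schwarz inequality and (10),
$$\langle g,u\rangle\le a\|g_T\|_2+r\|g_S\|_2\le\delta a\sqrt{a^2+r^2}.$$

On the other hand, $Du=h$ and $D^*h=u$ give $\langle g,u\rangle=a^2-\langle ADu_T,Ah\rangle$. Thus
$$a^2\le\langle ADu_T,Ah\rangle+\delta a\sqrt{a^2+r^2}. \tag{12}$$
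Since $\|ADu_T\|_2\le\sqrt{1+\delta}\,a$, division by $a$ proves (6). The case $a=0$ is trivial. $\square$

#### 4.3.3. A proof of Lemma 4.3

By (4) and (5),
$$\|h\|_2^2=\|u\|_2^2\le a^2+\|u_{T^c}\|_\infty\|u_{T^c}\|_1\le a^2+3as\le4s^2.$$
Also $\|Ah\|_2^2\le3\lambda\sqrt k\,s$ by (5). Substituting $a=s-\eta/3$ in the hypothesis and using the arithmetic–geometric mean inequality, we get
$$(1-\theta)s\le\beta\big(3\lambda\sqrt k\,s\big)^{1/2}+\frac\eta3\le\frac{(1-\theta)s}{2}+\frac{3\beta^2\lambda\sqrt k}{2(1-\theta)}+\frac\eta3.$$
Rearranging gives (7). $\square$

This completes the proofs of all four theorems.

### 4.4. Proofs of Remark 1 and Proposition 1

Neither statement is needed for the theorems. Both use the optimality conditions of the convex problem (1): a pair $(\hat x,\hat z)$ is a minimizer if and only if some subgradient $v$ of $\|\cdot\|_1$ at $\hat z$ satisfies
$$\rho(D^*\hat x-\hat z)=\lambda v,\qquad A^*Ah=A^*w-\lambda Dv. \tag{13}$$

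#### 4.4.1. A proof of Remark 1

Put $\kappa=\frac12+\|D^*D\|_{1,1}$. Since $\|v\|_\infty\le1$ and $D^*D$ is symmetric, (13) gives $\|D^*A^*Ah\|_\infty\le\kappa\lambda$, an estimate found in [11]. Hence $\langle ADu_T,Ah\rangle\le\kappa\lambda\sqrt k\,a$.

Inserting this in (12) with $r=3s$ gives $a\le\kappa\lambda\sqrt k+\sqrt{10}\,\delta_{2k}s$, that is,
$$(1-\sqrt{10}\,\delta_{2k})s\le\kappa\lambda\sqrt k+\eta/3.$$
The claim follows from $\|h\|_2\le2s$. $\square$

#### 4.4.2. A proof of Proposition 1

Take $D=I_4$, $k=1$ and $\lambda=\rho=2$. For $t>1$, define the invertible matrix $A$ by
$$Ay=\big(y_1-y_2,\ y_1-y_3,\ y_1-y_4,\ ty_1-(t+1)y_2\big).$$
The first three coordinates show that $|y_i|\le\sqrt2\|Ay\|_2+|y_j|$ for all $i,j$. Averaging over $j$ gives the $\ell_2$-DNSP with $\beta=\sqrt2$ and every $\gamma\ge1/4$.

Choose $w$ with $A^*w=(1,1,1,1)$, so that the noise condition holds, and put
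$$x=(-t-2,0,0,0),\qquad \hat x=(-1,t,t,t),\qquad \hat z=(0,t-1,t-1,t-1).$$
Then $h=(t+1,t,t,t)$, $Ah=(1,1,1,0)$ and $A^*Ah=(3,-1,-1,-1)$. Thus (13) holds with $v=(-1,1,1,1)$, and $(\hat x,\hat z)$ is a minimizer. The error exceeds $2t$, whereas the right side of (2) equals $2c_1+4c_3$. So (2) fails for large $t$.

For an example with $m<n$, take $D=I_8$ and the $7\times8$ block diagonal matrix whose blocks are $A$ and the first three rows of $A$, and pad all vectors with zeros. $\square$
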